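# DENOISED LEAST SQUARES ESTIMATORS: A SHORT PROOF OF SLOPE CONSISTENCY AND THE CONDITION NEEDED FOR THE INTERCEPT

Claude

*Autonomous unpublished manuscript*

*Abstract:* Cai, Naik and Tsai (2000) estimate a linear relationship between two noisy series by smoothing both and then applying least squares. Their main theorem asserts consistency when the variance of the true regressor has a finite positive limit and the average squared smoothing errors vanish in probability. We replace their moment expansions by one substitution, the triangle inequality and a single use of the Cauchy–Schwarz inequality. This proves consistency of the slope under exactly their assumptions, and of the intercept when the mean of the true regressor also stays bounded. That condition is used without mention in the original proof, and we show that the assertion about the intercept is false without it.

*Key words and phrases:* Consistency, denoising, least squares, measurement error, perturbation bound.

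## 1. Introduction

Ordinary least squares is generally inconsistent when the regressor is observed with noise. If the true variables are functions of time, much of the noise can be removed by smoothing before the line is fitted. Cai, Naik and Tsai (2000), hereafter CNT, called the resulting estimators denoised least squares (DLS) estimators and used them to measure advertising effectiveness. Their Theorem 1 states that the DLS slope and intercept are consistent.

Later work has concentrated on distribution theory. Cui, He and Zhu (2002) obtained asymptotic distributions and treated dependent errors and M-estimators. You, Zhou and Zhu (2009) proposed a corrected estimator that is asymptotically normal without undersmoothing. To our knowledge, the original proof is the only published one under CNT's two assumptions alone. It expands the denoised variance into four terms and the denoised covariance into five, bounds the seven remainders, finds both limits and takes their ratio.

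The aim of this note is to show that neither expansion is needed. The denoised points lie on the *true* line up to a small residual vector $r$, so the error in the slope is the slope of the regression of $r$ on the denoised regressor. A regression slope is at most a ratio of two standard deviations in absolute value. Here the numerator tends to zero and the denominator does not.

The ingredients are classical. The vector $r$ is the denoised version of the composite error in measurement error models (Fuller (1987, Chapter 1)), and writing an estimation error as a regression on the disturbance is a textbook device. The resulting inequality is an elementary, zero-residual relative of the least squares perturbation bounds of Wedin (1973). Kuchibhotla, Brown, Buja and Cai (2019) also derive least squares asymptotics from deterministic inequalities. We use these ideas but do not rely on any result from those works.

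The short proof also reveals an omission in the published statement. The last step of CNT's proof passes from the slope to the intercept, and it needs the mean of the true regressor to be bounded. This holds for every bounded regressor function, but it does not follow from their assumptions, and without it the intercept claim is false. We prove their conclusion for every design on which it holds for all parameters and admissible smoothers.

Section 2 states the results. Section 3 gives examples with bounded and unbounded means, and Section 4 concludes. The proofs of the theorems are in the Appendix.

## 2. DLS Estimates

### 2.1. Model and notation

Let $0\le t_1\le\cdots\le t_n\le 1$ be fixed design points. The unobserved values $\xi_i=\xi(t_i)$ and $\eta_i=\eta(t_i)$ and the observations $x_i$ and $y_i$ satisfy

$$\eta_i=\alpha+\beta\xi_i,\qquad x_i=\xi_i+\delta_i,\qquad y_i=\eta_i+\varepsilon_i. \tag{2.1}$$

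The errors form two independent i.i.d. sequences with zero means and variances $\sigma_\delta^2$ and $\sigma_\varepsilon^2$. Symbols without the subscript $i$ denote vectors in $\mathbb R^n$, and $\mathbf 1$ is the vector of ones. For $w,z\in\mathbb R^n$, write

$$\bar w=\frac1n\sum_{i=1}^n w_i,\qquad \|w\|^2=\frac1n\sum_{i=1}^n w_i^2,\qquad S_{wz}=\frac1n\sum_{i=1}^n(w_i-\bar w)(z_i-\bar z),$$

and let $S_w=\|w-\bar w\mathbf 1\|$, so that $\|w\|^2=\bar w^2+S_w^2$.

Smoothers $H_x$ and $H_y$, linear or not, turn $x$ and $y$ into denoised vectors $x^*$ and $y^*$. The DLS estimators are

$$\hat\beta^*=S_{x^*y^*}/S_{x^*}^2,\qquad \hat\alpha^*=\bar y^*-\hat\beta^*\bar x^*. \tag{2.2}$$

For definiteness, set $\hat\beta^*=0$ if $S_{x^*}=0$. We denote the smoothing errors by $u=x^*-\xi$ and $v=y^*-\eta$.

### 2.2. Consistency

The following assumptions are those of CNT, whose norm $\|\cdot\|_{2,n}$ equals $n^{1/2}\|\cdot\|$.

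**Assumption 1.** $S_\xi^2\to\sigma_\xi^2$, where $0<\sigma_\xi^2<\infty$.

**Assumption 2.** $\|u\|=o_p(1)$ and $\|v\|=o_p(1)$.

**Theorem 1.** *If Assumptions 1 and 2 hold, then*

$$\hat\beta^*-\beta=o_p(1)\qquad\text{and}\qquad \hat\alpha^*-\alpha=o_p(1+|\bar\xi|).$$

*Thus $\hat\beta^*$ is consistent, and so is $\hat\alpha^*$ if $\bar\xi$ is bounded in $n$.*

The next result plays no part in the proof of Theorem 1. It shows that no proof can dispense with the condition on $\bar\xi$.

**Theorem 2.** *Suppose that Assumption 1 holds, $\bar\xi$ is unbounded and $\beta\ne0$. Then there are nonrandom matrices $H_x$ and $H_y$ for which Assumption 2 holds and $\hat\alpha^*$ is inconsistent.*

**Remark 1.** Fix a design satisfying Assumption 1. By the two theorems, CNT's conclusion holds for all $(\alpha,\beta)$ and all smoothers satisfying Assumption 2 if and only if $\bar\xi$ is bounded.

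**Remark 2.** The relations (A.2) and (A.3) that prove Theorem 1 are deterministic, so they also give rates. If Assumption 1 holds and $\|u\|+\|v\|=O_p(b_n)$ with $b_n\to0$, then the slope error is $O_p(b_n)$ and the intercept error is $O_p\{b_n(1+|\bar\xi|)\}$. Here and in Theorem 1, Assumption 1 can be weakened to $\liminf S_\xi>0$.

### 2.3. Extension to multiple regression

The same substitution handles any fixed number of regressors. Let $\eta=X\phi$, let $X^*=X+U$ be the denoised design matrix, and let $\hat\phi^*$ minimize $\|y^*-X^*b\|$ over $b$. With $|b|$ denoting Euclidean length, put

$$\kappa=\min_{|b|=1}\|Xb\|,\qquad \rho=\max_{|b|=1}\|Ub\|.$$

We have $y^*=X^*\phi+r$ with $r=v-U\phi$. Hence $X^*(\hat\phi^*-\phi)$ is the orthogonal projection of $r$ onto the column space of $X^*$, and

$$(\kappa-\rho)\,|\hat\phi^*-\phi|\le\|X^*(\hat\phi^*-\phi)\|\le\|r\|\le\|v\|+\rho|\phi|.$$

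Therefore $\hat\phi^*$ is consistent if $\liminf\kappa>0$ and the norms of $v$ and of the columns of $U$ are $o_p(1)$. A regressor measured without error corresponds to a zero column of $U$.

CNT (Section 2.3) announce extensions of this kind without printing proofs and without a condition on $\kappa$. Some restriction on collinearity is needed: if two true regressors coincide, only the sum of their coefficients is identified.

## 3. Examples

### 3.1. Designs with a bounded mean

Suppose there are constants $c>0$ and $M$ such that, for large $n$, at least $cn$ indices satisfy $|\xi_i|\le M$. If $|\bar\xi|>M$, these indices alone give $S_\xi^2\ge c(|\bar\xi|-M)^2$. In all cases, therefore,

$$|\bar\xi|\le M+S_\xi/\sqrt c,$$

which is bounded under Assumption 1.

Thus Assumptions 1 and 2 suffice for both estimators whenever $\xi(\cdot)$ is bounded, as are the four test functions in Section 3.1 of CNT. For $t_i=i/n$, it is enough that $\xi(\cdot)$ be bounded on some subinterval of positive length.

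### 3.2. A design with an unbounded mean

Take $t_i=1-1/i$ and $\xi(t)=-\log(1-t)$ for $t<1$, so that $\xi_i=\log n+\log(i/n)$. The functions $\log s$ and $\log^2 s$ are monotone on $(0,1]$ with integrals $-1$ and $2$, so their right-endpoint Riemann sums converge to these values. Hence

$$S_\xi^2\to1\qquad\text{and}\qquad\bar\xi=\log n-1+o(1).$$

Assumption 1 holds, and Theorem 2 applies when $\beta\neq0$.

In this design the intercept fails even for an ordinary local average. Let the errors be standard normal. Let $H_x=H_y=H$ average over consecutive blocks of $m=\lceil\log n\rceil$ indices, the last block possibly being shorter. Then $H$ is an orthogonal projection of rank $k=\lceil n/m\rceil$, and $H\mathbf 1=\mathbf 1$. The ranges of $\xi$ within the blocks sum to at most $\log n$, so

$$\|H\xi-\xi\|^2\le m(\log n)^2/n\to0,\qquad E\|H\delta\|^2=E\|H\varepsilon\|^2=k/n\to0.$$

Since $H\eta-\eta=\beta(H\xi-\xi)$, Assumption 2 holds. Also $S_{H\xi}\to1$, and $S_{x^*}\to1$ in probability.

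Now $y^*=\alpha\mathbf 1+\beta x^*+H(\varepsilon-\beta\delta)$. Because $H$ is symmetric and fixes $\mathbf 1$, $x^*$ and $H\xi$,

$$S_{x^*}^2(\hat\beta^*-\beta)=S_{x^*\varepsilon}-\beta S_{H\xi,\,\delta}-\beta S_{H\delta}^2.$$

Given $\delta$, the variable $S_{x^*\varepsilon}$ has mean zero and variance $S_{x^*}^2/n$. The variable $S_{H\xi,\,\delta}$ has mean zero and variance $S_{H\xi}^2/n$. Both are therefore $O_p(n^{-1/2})$. Finally, $nS_{H\delta}^2$ is chi-squared with $k-1\sim n/\log n$ degrees of freedom. It follows that $(\hat\beta^*-\beta)\log n\to-\beta$ in probability, and (A.3) gives

$$\hat\alpha^*\to\alpha+\beta\quad\text{in probability.}$$

The attenuation of the slope vanishes, but too slowly to offset the growth of $\bar\xi$.

## 4. Conclusion

Under CNT's assumptions, consistency of the DLS slope follows from one finite-sample inequality, without finding the limit of the denoised variance or covariance. Consistency of the intercept takes one more line when $\bar\xi$ is bounded. When $\bar\xi$ is unbounded, those assumptions do not guarantee it.

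## Appendix. The Proofs of Theorems 1 and 2

**Proof of Theorem 1.** Put $r=v-\beta u$. By (2.1),

$$y^*=\alpha\mathbf 1+\beta x^*+r. \tag{A.1}$$

By Assumption 2, $\|u\|$ and $\|r\|$ are $o_p(1)$, and hence so are $\bar u$, $S_u$, $\bar r$ and $S_r$. The triangle inequality gives $S_{x^*}\ge S_\xi-S_u$, and the right side tends in probability to $\sigma_\xi>0$ by Assumption 1. On the event $S_\xi>S_u$, whose probability tends to one, substitute (A.1) into (2.2) and apply the Cauchy–Schwarz inequality $|S_{x^*r}|\le S_{x^*}S_r$ to obtain

$$|\hat\beta^*-\beta|=\frac{|S_{x^*r}|}{S_{x^*}^2}\le\frac{S_r}{S_\xi-S_u}=o_p(1), \tag{A.2}$$

$$\hat\alpha^*-\alpha=\bar r-(\hat\beta^*-\beta)(\bar\xi+\bar u)=o_p(1+|\bar\xi|). \tag{A.3}$$

∎

**Proof of Theorem 2.** First take $H_x=H_y=P$, the orthogonal projection onto the span of $\mathbf 1$ and $\xi$. Then $u=P\delta$ and $v=P\varepsilon$, so $E(\|u\|^2+\|v\|^2)\le2(\sigma_\delta^2+\sigma_\varepsilon^2)/n$ and Assumption 2 holds. If the resulting $\hat\alpha^*$ is inconsistent, we are done.

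Otherwise, choose a subsequence along which $\bar\xi\ne0$ and $|\bar\xi|\to\infty$. Set $a_n=1/\bar\xi$ on this subsequence and $a_n=0$ elsewhere. Keep $x^*$, and replace $y^*$ by

$$\tilde y=y^*+a_n(y^*-\bar y^*\mathbf 1),$$

which is again a nonrandom matrix applied to $y$. Assumption 2 still holds, because

$$\|\tilde y-y^*\|=|a_n|S_{y^*}\le|a_n|(|\beta|S_\xi+S_v)=o_p(1).$$

The replacement preserves the mean of the response and multiplies the slope by $1+a_n$. The new intercept is therefore $\hat\alpha^*-a_n\hat\beta^*(\bar\xi+\bar u)$. Since $\hat\beta^*$ is consistent by Theorem 1, this tends in probability to $\alpha-\beta\ne\alpha$ along the subsequence. ∎
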